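# Minimax Estimation and Inference in High-Dimensional Panel Data Models with Unit-Specific Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interactive fixed effects describe unobserved heterogeneity by a few factors that all units share. We show that a large set of covariates can take the place of this restriction. In our model, each of $n$ units has up to $K$ factors of its own, with arbitrary paths and arbitrary strength, and the number of periods $T$ can be as small as $K+1$. We assume that the coefficients are sparse, that the $p$ covariates fall into $2K+3$ known groups with independent idiosyncratic parts, and that given weighted averages within each group satisfy a rank condition. Under moment and growth conditions, the minimax rate for a single coefficient is
$$\frac1{\sqrt{nT}}\Big(1+\frac{\sqrt n}{p}\Big)^{K/(K+1)}.$$
Our estimator attains this rate by replacing the usual projection matrix with an adjugate matrix whose mean is unaffected by noise in the factor proxies. If a positive share of the units has $K$ strong factors, the same estimator has the rate $(nT)^{-1/2}$, even when $p$ grows much more slowly than $\sqrt n$. With slight undersmoothing, its $t$-statistic is asymptotically standard normal, uniformly over all distributions of the factors. If the independent groups are replaced by weak dependence across covariates, the minimax rate becomes $(nT)^{-1/2}+1/p$.

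## 1 Introduction

Many economic panels record hundreds of variables for each unit and period. These variables are meant to guard against confounding, and a factor structure in the error term often serves as a second safeguard. Rücker, Vogt, Linton and Walsh (2022), henceforth RVLW, combine the two. They study a sparse regression in which a few latent factors drive both the outcome and the covariates. They remove the factors by a high-dimensional version of the common correlated effects (CCE) method of Pesaran (2006).

This only protects against factors that are the same for all units. A change of management in a firm, or a plant closure in a county, moves the outcome and many covariates of a single unit. Cross-sectional averages do not reveal such shocks, and no low-rank matrix describes them.

We ask whether the many covariates can be used to remove such confounders. The model is
$$Y_{it}=\beta^\top X_{it}+\gamma_i^\top F_{it}+\varepsilon_{it},\qquad X_{it}=\Gamma_iF_{it}+Z_{it},$$
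which is that of RVLW with $F_{it}\in\mathbb R^K$ in place of $F_t$. Both factors and loadings are now incidental parameters, and the $n\times T$ array $(\gamma_i^\top F_{it})$ may have full rank.

We assume sparse coefficients in the main equation and in a nodewise equation, $2K+3$ known groups of covariates with independent idiosyncratic parts, and a rank condition on weighted averages within each group. We also require bounded loadings, weakly dependent errors with all moments, and $p\to\infty$ at most polynomially in $n$. The length $T>K$ may be fixed or grow at any rate. Our results are as follows.

1. The minimax rate for one coefficient is $(nT)^{-1/2}(1+\sqrt n/p)^{K/(K+1)}$. The parametric rate is thus attainable uniformly over all confounders if and only if $p$ is at least of order $\sqrt n$.
2. If a positive share of the units has $K$ strong factors, the same estimator has the parametric rate without this lower bound on $p$. The $s$-sparse vector $\beta$ is then estimated at the $\ell_1$-rate $s\sqrt{\log p/(nT)}$.
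3. With slight undersmoothing, normal confidence intervals are asymptotically valid uniformly over all distributions of the factors. Only an upper bound on their number is needed.
4. If independence between groups is weakened to bounded covariance eigenvalues, the minimax rate is $(nT)^{-1/2}+1/p$. The second term reflects a failure of identification.

These results do not contain those of RVLW, who need neither weak dependence across covariates nor a rank condition for each unit. These conditions are the price of dropping common factors. The fourth result shows that, when $p=o(\sqrt{nT})$, the parametric rate requires some restriction beyond weak dependence.

#### Literature review

The estimators of Pesaran (2006) and Bai (2009) rely on common factors. So do the recent high-dimensional methods of Rücker, Vogt and Linton (2026), Chen, Polselli and Clarke (2026) and Chen, Ma and Yu (2026). The same is true of the weak-factor analyses of Zhu (2019) and Armstrong, Weidner and Zeleneev (2022). Grouped and smooth two-way models (Bonhomme and Manresa, 2015; Freeman and Weidner, 2023) also learn a unit's confounder from other units.

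Freyaldenhoven, Hansen and Shapiro (2019) use a covariate as a proxy for a unit-specific confounder, and Guo, Ćevid and Bühlmann (2022) remove hidden confounders from a high-dimensional cross section. In both papers, the loadings are the same for all observations. Instrumenting one proxy by another is classical. Its nonparametric versions (Miao, Geng and Tchetgen Tchetgen, 2018; Deaner, 2018) rest on completeness conditions. Chamberlain (1992) and Graham and Powell (2012) treat short panels with unit-specific coefficients on regressors that are observed without error.

We borrow several tools. Weighted averages of variables as factor proxies are the diversified projections of Fan and Liao (2022). Expectations commute with determinants and adjugates of sums of independent rank-one matrices, a fact that underlies the determinantal averaging of Dereziński and Mahoney (2019). We also use the Dantzig selector (Candès and Tao, 2007), desparsification (Zhang and Zhang, 2014; van de Geer et al., 2014) and moment matching for mixtures (see Wu and Yang, 2020).

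#### Structure of the paper

Section 2 sets up the model and Section 3 constructs the estimators. Section 4 deals with implementation, and Section 5 states the results. All proofs are in the appendices.

#### Notation

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_{\max}$ for the largest absolute entry, $\sigma_k(A)$ for the $k$-th largest singular value and $\operatorname{adj}(A)$ for the adjugate. The $j$-th column of $A$ is $A_{(j)}$, and $A_{(-j)}$ collects the other columns. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. The first coordinate vector of $\mathbb R^p$ is $\iota$.

## 2 Model framework

For $1\le i\le n$, we observe $Y_i\in\mathbb R^T$ and $X_i\in\mathbb R^{T\times p}$ with
$$Y_i=X_i\beta+e_i,\qquad e_i=F_i\gamma_i+\varepsilon_i,\qquad X_i=F_i\Gamma_i^\top+Z_i. \tag{2.1}$$
The factors $F_i\in\mathbb R^{T\times K}$ and the loadings $\Gamma_i\in\mathbb R^{p\times K}$, $\gamma_i\in\mathbb R^K$ are unobserved and may depend on each other in any way. The integer $K\ge1$ is fixed and $T>K$. We impose no normalization, moment condition or rank condition on $F_i$, so $K$ is only an upper bound on the number of factors. Special cases include common factors, factors shared within any number of unknown groups of units, and shocks that are independent across units.

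For inference on $\beta_1$, we follow RVLW and add a nodewise equation
$$X_{i(1)}=X_i\theta+V_i,\qquad V_i=F_i\nu_i+u_i, \tag{2.2}$$
where $\theta_1=0$, $\nu_i=\Gamma_i^\top(\iota-\theta)$ and $u_i=Z_i(\iota-\theta)$.

The covariates are partitioned into $L=2K+3$ known groups $G_1,\dots,G_L$, with $1\in G_1$. The groups may, for example, correspond to different data sources. Covariates from every group may enter the outcome equation. For each group, we are given a weight matrix $w_{ig}\in\mathbb R^{p\times K}$ whose rows outside $G_g$ vanish. It yields the proxy
$$P_{ig}=X_iw_{ig}=F_iH_{ig}+Z_iw_{ig},\qquad H_{ig}=\Gamma_i^\top w_{ig}.$$
CCE averages over units, whereas we average over the covariates of one unit.

Let $\mathcal L_i$ be the $\sigma$-field generated by $F_i,\Gamma_i,\gamma_i$ and the weights of unit $i$, and let $\mathbb E_i$ denote expectation given $\mathcal L_i$. We write $\Pi_i$ for the projection onto the orthogonal complement of the columns of $F_i$.

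## 3 Estimation and inference

### 3.1 Breakdown of projection methods

If the matrices $F_i$ jointly span $\mathbb R^T$, only the zero matrix annihilates all of them. The transformation must therefore vary with $i$.

The obvious choice is to project each unit's data off its own proxy, but this leaves a bias. For example, let $K=1$ and $P=F+\zeta$, with independent $F\sim N(0,I_T)$ and $\zeta\sim N(0,I_T/p)$. The residual from projecting $F$ on $P$ has expected squared norm $(T-1)/(p+1)$. Confounding of order $1/p$ thus remains in every unit, and averaging over units does not reduce it.

### 3.2 Definition of the estimator

**Step 1: A substitute for $\Pi_i$.** Put $\kappa=\sqrt T/p$. Fix a group $g$ and read group indices modulo $L$. Let $a_k$ be the $k$-th column of $P_{i,g+k}$ and $b_k$ the $k$-th column of $P_{i,g+K+k}$. Define
$$A_{ig}=(a_1\dots a_K),\qquad B_{ig}=(b_1\dots b_K),\qquad \omega_{ig}=\prod_{k=1}^K\big\{\kappa+\sigma_k(P_{i,g-2}^\top P_{i,g-1})\big\}^{-1}.$$
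Every group other than $g$ is used exactly once. For $\tau>0$, set
$$W_{ig}=\omega_{ig}\,\tau^K\operatorname{adj}\big(I_T+B_{ig}A_{ig}^\top/\tau\big).$$
With the indices dropped, an equivalent formula is
$$W=\omega\big\{\det(\tau I_K+A^\top B)\,I_T-B\operatorname{adj}(\tau I_K+A^\top B)A^\top\big\}. \tag{3.1}$$

**Step 2: Choice of $\tau$.** From an independent pilot sample of $n$ units, compute
$$\widehat\Omega(\tau)=\frac1n\sum_{i}\omega_{i1}\det(\tau I_K+A_{i1}^\top B_{i1}).$$
Given an undersmoothing factor $h\ge1$, let
$$\widehat\tau=\max\big\{\tau\in[0,\kappa]:\ \tau\widehat\Omega(\tau)\le h^{-1}\sqrt{T/n}\big\}.$$

**Step 3: Estimation of $\beta$.** With $\tau=\widehat\tau$, write $\langle x,y\rangle_g=(nT)^{-1}\sum_ix_i^\top W_{ig}y_i$. Let $\widehat\beta$ solve the linear program
$$\min_b\|b\|_1\quad\text{subject to}\quad|\langle X_{(j)},Y-Xb\rangle_g|\le\lambda\ \text{ for all }g\text{ and }j\in G_g.$$

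### 3.3 Heuristic idea behind the estimator

Suppose that $H_{ig}=I$ for all $g$. The adjugate is affine in each of the vectors $a_k$ and $b_k$, and these are independent given $\mathcal L_i$. In expectation, we may therefore replace them by their means. It follows that $\mathbb E_iW_{ig}$ is exactly proportional to $(I+F_iF_i^\top/\tau)^{-1}$, a ridge version of $\Pi_i$. The remaining confounding is of order at most $\tau/T$, and we are free to make it small.

The cost is variance. The products $a_k^\top b_l$ carry noise of order $\kappa$. When all factors are weak, the mean of $W_{ig}$ is only a fraction $(\tau/\kappa)^K$ of its typical size. Balancing $\tau/T$ against $(\kappa/\tau)^K/\sqrt{nT}$ gives our rate. Step 2 strikes this balance from the data.

### 3.4 The desparsified estimator

Let $\widehat\theta$ minimize $\|\vartheta\|_1$ over vectors supported in $G_1\setminus\{1\}$, subject to
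$$|\langle X_{(j)},X_{(1)}-X\vartheta\rangle_1|\le\lambda\quad\text{for all }j\in G_1\setminus\{1\}.$$
With $\widehat V_i=X_{i(1)}-X_i\widehat\theta$ and $\widehat e_i=Y_i-X_i\widehat\beta$, define
$$\widehat b_1=\widehat\beta_1+\frac{\langle\widehat V,\widehat e\rangle_1}{\langle\widehat V,X_{(1)}\rangle_1},\qquad \widehat{\rm se}=\frac{\{\sum_i(\widehat V_i^\top W_{i1}\widehat e_i)^2\}^{1/2}}{nT\,|\langle\widehat V,X_{(1)}\rangle_1|}.$$
An estimator is set to zero whenever it is undefined.

### 3.5 A version without independent groups

Suppose that we only have one weight matrix $w_i$, whose first row is zero. Put
$$P_i=X_iw_i,\qquad W_{i0}=(I+pP_iP_i^\top/T)^{-1}.$$
Define the inner product $\langle\cdot,\cdot\rangle_0$ as in Step 3, and denote its norm by $|\cdot|_0$. For $y=X_{(1)}$ and for $y=Y$, minimize $|y-X\vartheta|_0^2+\lambda\|\vartheta\|_1$ subject to $\vartheta_1=0$. Call the residuals $\check V$ and $\check Y$, and set
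$$\check b_1=\langle\check V,\check Y\rangle_0/|\check V|_0^2.$$
This is a double lasso in the spirit of Belloni, Chernozhukov and Hansen (2014).

## 4 Implementation

The pilot sample can be obtained by splitting the data in half, which changes our rates only by constants. We take $h=1$ for estimation and let $h$ diverge slowly for inference. Throughout, $\lambda=C_\lambda\sqrt{\log p/(nT)}$ with a sufficiently large constant $C_\lambda$.

The weights may be fixed in advance. For $K=1$, group means are the simplest choice. Two data-driven choices are the following.

* **Principal components.** Let $\widehat U$ contain the $K$ leading eigenvectors of $\widehat\Sigma=(nT)^{-1}\sum_iX_i^\top X_i$, computed from a further independent sample. Let $\widehat U_g$ equal $\widehat U$ in the rows $G_g$ and zero elsewhere. Put $w_{ig}=\widehat U_g(\widehat U_g^\top\widehat U_g)^{-1}/\sqrt p$.
* **Initial observations.** Let $X_i^\circ=F_i^\circ\Gamma_i^\top+Z_i^\circ\in\mathbb R^{K\times p}$ contain $K$ earlier observations of unit $i$. Let $w_{ig}$ equal $(X_i^\circ)^\top/|G_g|$ in the rows $G_g$.

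Proposition 5.5 gives conditions under which these choices are valid.

## 5 Theoretical results

### 5.1 Assumptions

**(M1)** The units are i.i.d. The vector $\gamma_i$ and the rows of $\Gamma_i$ have norm at most $C_0$. The vector $\beta$ has at most $s$ non-zero entries, where $s\ge1$.

**(M2)** Given $\mathcal L_i$, the variables $Z_i$ and $\varepsilon_i$ are centred and independent of each other. For all unit vectors $x\in\mathbb R^T$ and $v\in\mathbb R^p$, both $\xi=x^\top Z_iv$ and $\xi=x^\top\varepsilon_i$ satisfy $\mathbb E_i\xi^2\ge c_0>0$ and $\mathbb E_i|\xi|^q\le C_q$ for every integer $q\ge2$.

**(M3)** Given $\mathcal L_i$, the blocks of columns of $Z_i$ indexed by $G_1,\dots,G_L$ are independent.

**(M4)** For all $g$, $\|w_{ig}\|^2\le C_0/p$ and $\|H_{ig}-I\|\le1/(4\sqrt K)$.

**(M5)** In (2.2), $\theta$ has at most $s$ non-zero entries and $\|\nu_i\|\le C_0$. Given $\mathcal L_i$, the vector $u_i$ is independent of $Z_{i(-1)}$.

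**(D)** As $n\to\infty$, we have $p\le n^{C_0}$ and $s\log p=o(\min\{\sqrt n,\,p/h\})$.

Condition (M2) allows heteroskedasticity, serial correlation and correlation across covariates of unknown form, provided the variances in question are bounded above and below.

The identity matrix in (M4) is a normalization. If the $H_{ig}$ are close to a well-conditioned $H_{i1}$, we replace $(F_i,\Gamma_i,\gamma_i)$ by $(F_iH_{i1},\Gamma_iH_{i1}^{-\top},H_{i1}^{-1}\gamma_i)$. The condition thus requires the loadings to be pervasive and similar across groups. It does not restrict the size of the factors.

Let $\mathcal P$ be the class of models satisfying (M1)–(M5). Our upper bounds hold along every sequence of models with fixed constants $c_0,C_0,C_q$, and hence uniformly.

### 5.2 Convergence rate

Put
$$d_i(\tau)=\det(\tau I_K+F_i^\top F_i),\qquad\Omega(\tau)=\mathbb E\big[d_i(\tau)/d_i(\kappa)\big].$$
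Define $\tau_*$ like $\widehat\tau$, with $\Omega$ in place of $\widehat\Omega$, and let $\Omega_*=\Omega(\tau_*)$. Either $\tau_*=\kappa$ and $\Omega_*=1$, or $(\tau_*/\kappa)\Omega_*=p/(h\sqrt n)$. Since $\Omega$ is increasing and $\Omega(\tau)\ge(\tau/\kappa)^K$ on $[0,\kappa]$, we obtain
$$\Omega_*\ge\min\Big\{1,\frac p{h\sqrt n}\Big\}^{K/(K+1)},\qquad\Omega_*\ge\Omega(0)\ge2^{-K}\,\mathbb P\big(\sigma_K^2(F_i)\ge\kappa\big). \tag{5.1}$$

**Theorem 5.1 (Convergence rate).** *Under (M1)–(M4) and (D), there is a constant $C$ such that, with probability tending to one,*
$$\|\widehat\beta-\beta\|\le\frac C{\Omega_*}\sqrt{\frac{s\log p}{nT}},\qquad\|\widehat\beta-\beta\|_1\le\frac{Cs}{\Omega_*}\sqrt{\frac{\log p}{nT}}.$$

*Remark 5.1.* By (5.1), $\Omega_*$ is bounded away from zero if $p\ge h\sqrt n$. The same holds if a positive share of the units satisfies $\sigma_K^2(F_i)/T\ge1/(p\sqrt T)$, which is much weaker than the usual strong-factor condition. In either case, we recover the lasso rates of a regression without confounding.

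### 5.3 Limit distribution

**Theorem 5.2 (Inference).** *Assume (M1)–(M5) and (D).*

*(a) We have $\widehat b_1-\beta_1=O_p(\Omega_*^{-1}(nT)^{-1/2})$, and $\widehat{\rm se}$ is of this order.*

*(b) If $h\to\infty$, then $(\widehat b_1-\beta_1)/\widehat{\rm se}\stackrel d\longrightarrow N(0,1)$.*

*(c) Suppose that $h\to\infty$ and that, for a generic unit $i$, $\max_g\|H_{ig}-I\|\to0$ and $p\,\sigma_K^2(F_i)/T\to\infty$ in probability. Then*
$$\widehat b_1-\beta_1=\frac{\sum_iu_i^\top\Pi_i\varepsilon_i}{\sum_iu_i^\top\Pi_iu_i}+o_p\big((nT)^{-1/2}\big).$$

*Remark 5.2.* Part (b) involves no condition on the factors. The ratio in (c) is the error of an oracle that sees the same $n$ units, knows every $F_i$, and partials out the other covariates with the true coefficients. For bounded $s$, part (c) allows $T=K+1$ and $p\to\infty$ arbitrarily slowly.

### 5.4 Minimax optimality

The lower bounds below require $c_0$ to be small enough and $C_0,C_q$ to be large enough, depending only on $K$ and $q$. This ensures that the classes contain the Gaussian models used in the proofs. Let
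$$r_{n,T,p}=\frac1{\sqrt{nT}}\Big(1+\frac{\sqrt n}p\Big)^{K/(K+1)}.$$

**Theorem 5.3 (Minimax rate).**

*(a) Under (D) with $h=1$, we have $\widehat b_1-\beta_1=O_p(r_{n,T,p})$ uniformly over $\mathcal P$.*

*(b) Let $p\ge L(K+1)$ and let the group sizes differ by at most one. There is $c=c(K)>0$ such that, for all $n$, all $T>K$ and every estimator $\widetilde b$,*
$$\sup_{\mathcal P}\ \mathbb P\big(|\widetilde b-\beta_1|\ge c\,r_{n,T,p}\big)\ge\tfrac14.$$
*Moreover, every interval with coverage at least $0.9$ on $\mathcal P$ has length at least $c\,r_{n,T,p}$ with probability at least $1/4$ in some model of $\mathcal P$.*

*Remark 5.3.* The lower bound uses $s=1$, Gaussian white noise, and known loadings for the covariates $2,\dots,p$. The loss for $p=o(\sqrt n)$ comes from factors that are too small to be seen in one unit but large enough to matter in a sample of $n$ units.

Next, let $\mathcal P'$ be the class defined by (M1), (M2), (M5), $|\beta_1|\le C_0$, and a single weight matrix $w_i$ with zero first row, $\|w_i\|^2\le C_0/p$ and $\|\Gamma_i^\top w_i-I\|\le1/4$. No groups are involved.

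**Theorem 5.4 (Minimax rate without independent groups).**

*(a) Under (D) with $h=1$, we have $\check b_1-\beta_1=O_p((nT)^{-1/2}+1/p)$ uniformly over $\mathcal P'$.*

*(b) There is $c=c(K)>0$ such that, for $p\ge L(K+1)$, all $n$, all $T>K$ and every estimator $\widetilde b$,*
$$\sup_{\mathcal P'}\ \mathbb P\big(|\widetilde b-\beta_1|\ge c\{(nT)^{-1/2}+1/p\}\big)\ge\tfrac14.$$

### 5.5 Data-driven weights

**Proposition 5.5.** *Assume (M1), (M2), $p\ge n^c$ and $\min_g|G_g|\ge cp$ for some $c>0$. Consider one of the following two settings.*

*(a) Principal component weights are used. We have $\Gamma_i=\Gamma+E_i$, where $E_i$ is centred and independent of $F_i$, and $\mathbb E\|E_i^\top v\|^q\le C_q$ for all unit vectors $v$ and all $q$. Each block of rows $G_g$ of $\Gamma$ has $K$-th singular value at least $c\sqrt p$. Finally, $\mathbb E[F_i^\top F_i/T]\succeq cI$ and $\mathbb E\|F_i\|^4\le CT^2$.*

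*(b) Initial observations are used. We have $\|X_i^\circ\|^2\le Cp$, and $Z_i^\circ$ obeys the moment bounds of (M2) given $\Gamma_i$. Let $S_{ig}$ be the average outer product of the rows $G_g$ of $\Gamma_i$. The singular values of $F_i^\circ$ and $S_{i1}$ lie in $[c,C]$, and $\max_{i,g}\|S_{ig}-S_{i1}\|=o_p(1)$.*

*Then, after the normalization described in Section 5.1, (M4) holds for all units with probability tending to one, for a suitable $C_0$.*

This suffices for our theorems. Conditioning each unit on the $\mathcal L_i$-measurable event in (M4) changes the law of the sample by $o(1)$ in total variation and preserves the other assumptions.

Setting (b) needs no condition on the mean loadings. However, (M2), (M3) and (M5) must hold given the weights, which restricts the dependence between $Z_i^\circ$ and the later errors.

## 6 Concluding remarks

Under our assumptions, many covariates make common factors unnecessary, and Theorems 5.3 and 5.4 determine how many are needed. We leave three questions open.

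**Unknown groups.** We treat known independent groups and general weak dependence. Sparse dependence with an unknown pattern lies between these cases.

**Unknown weights.** The minimax results take the weights as given. Proposition 5.5 constructs them when the factors are strong in the pooled data or in an initial period. We do not know the minimax rate when valid weights are unavailable.

**Feedback.** Condition (M2) rules out lagged outcomes as covariates.

# Technical Appendices

The generic constants $c,C>0$ depend only on $K$, $C_\lambda$ and the constants in the assumptions. We write $a\asymp b$ if $cb\le a\le Cb$. A variable has *bounded moments* if, for each $q$, its $L^q$-norm is bounded by such a constant, which may also depend on $q$. We abbreviate "with probability tending to one" by "w.h.p."

## Appendix A: Proof of Theorem 5.1

Steps 1–3 concern one unit, one group $g$ and a fixed $\tau\in(0,\kappa]$. In these steps, we drop the indices $i$ and $g$ where possible and argue conditionally on $\mathcal L_i$.

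Write $A=FH_A+\Xi_A$ and $B=FH_B+\Xi_B$, where $\Xi_A$ and $\Xi_B$ are the noise parts. By (M4), $\|H_A-I\|\le1/4$ and $\|H_B-I\|\le1/4$. Hence $H=H_BH_A^\top$ satisfies $\|H-I\|\le9/16$. Let $U\in\mathbb R^{T\times K}$ have orthonormal columns whose span contains that of $F$, and put $\Omega_i=d(\tau)/d(\kappa)$.

Let $\zeta$ and $\zeta'$ each equal $\varepsilon/\sqrt p$, or $Zv$ with $\|v\|\le C/\sqrt p$. By (M2),
$$\sqrt p\,\|U^\top\zeta\|,\qquad\sqrt{p/T}\,\|\zeta\|,\qquad\text{and, for independent }\zeta,\zeta',\quad\zeta^\top\zeta'/\kappa \tag{A.1}$$
have bounded moments. For the last of these, condition on $\zeta'$.

### Step 1: Two algebraic lemmas

Let $m_r(\cdot)$ denote the sum of the principal $r\times r$ minors, with $m_0=1$. Put
$$M=I+FHF^\top/\tau,\qquad\Lambda=(I+FF^\top/\tau)^{-1/2}.$$
Note that $\|\Lambda\|\le1$, $\|\Lambda F\|\le\sqrt\tau$ and $\Lambda^2\succeq\Pi$.

**Lemma A.1.**

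*(i) $m_r(F^\top FH)\asymp m_r(F^\top F)$ for $r\le K$. In particular, $\tau^K\det M\asymp d(\tau)$.*

*(ii) $x^\top M^{-1}x\ge c\|\Pi x\|^2$ and $|x^\top M^{-1}y|\le C\|\Lambda x\|\|\Lambda y\|$ for all $x,y$.*

*Proof.* (i) Choose an orthonormal basis in which $F^\top F$ is diagonal. The eigenvalues of every principal submatrix of $H$ lie within $9/16$ of $1$, and the non-real ones come in conjugate pairs. Its determinant thus lies in $[c,C]$, which gives the first claim. The second follows from $\tau^K\det M=\sum_r\tau^{K-r}m_r(F^\top FH)$.

(ii) The matrix $\Lambda M\Lambda=I+\Lambda F(H-I)F^\top\Lambda/\tau$ is within $9/16$ of $I$. Its inverse therefore has norm at most $C$ and symmetric part at least $cI$. Now use $M^{-1}=\Lambda(\Lambda M\Lambda)^{-1}\Lambda$. ∎

**Lemma A.2.** *Let $r\in\{K,K+1\}$. For $l=1,2$, let $D_l\in\mathbb R^{K\times r}$ have norm at most $C$ and let $\Xi_l\in\mathbb R^{T\times r}$. Define*
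$$Q=(FD_1+\Xi_1)^\top(FD_2+\Xi_2),\qquad\varrho=1+\frac{\|U^\top\Xi_1\|^2+\|U^\top\Xi_2\|^2+\|\Xi_1^\top\Xi_2\|}\kappa.$$

*(i) If $\|E\|\le\kappa$, then $|\det(Q+E)|\le C\kappa^{r-K}d(\kappa)\varrho^r$.*

*(ii) If $r=K$ and $\|D_l-I\|\le1/4$, then*
$$c\varrho^{-K}d(\kappa)\le\prod_{k=1}^K\{\kappa+\sigma_k(Q)\}\le C\varrho^Kd(\kappa).$$

*Proof.* (i) Let $S=\operatorname{diag}((\kappa I+F^\top F)^{1/2},\sqrt\kappa\,I_r)$ and $\widetilde D_l=(D_l^\top,I_r)^\top$. Then
$$Q+E=(S\widetilde D_1)^\top N(S\widetilde D_2),\qquad N=S^{-1}\begin{pmatrix}F^\top F&F^\top\Xi_2\\ \Xi_1^\top F&\Xi_1^\top\Xi_2+E\end{pmatrix}S^{-1}.$$
Bounding each block gives $\|N\|\le C\varrho$. The product of the $r$ singular values of $S\widetilde D_l$ is at most
$$C\prod_{k\le r}\sigma_k(S)=C\{\kappa^{r-K}d(\kappa)\}^{1/2}.$$
The claim follows by taking QR decompositions of $S\widetilde D_1$ and $S\widetilde D_2$.

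(ii) The product equals $|\det(Q+\kappa O)|$, where $O$ is an orthogonal polar factor of $Q$. The upper bound thus follows from (i).

For the lower bound, put $\rho=C'\kappa\varrho$ with a large constant $C'$, and $R=(\rho I+F^\top F)^{-1/2}$. Then
$$R\big(\rho I+D_1^{-\top}QD_2^{-1}\big)R-I$$
is a sum of three terms. Their norms are at most $C\|U^\top\Xi_1\|/\sqrt\rho$, $C\|U^\top\Xi_2\|/\sqrt\rho$ and $C\|\Xi_1^\top\Xi_2\|/\rho$, which add up to at most $1/2$. Together with Weyl's inequality, this yields
$$c\,d(\kappa)\le c\,d(\rho)\le|\det(Q+\rho D_1^\top D_2)|\le\prod_k\{\sigma_k(Q)+2\rho\}\le C\varrho^K\prod_k\{\sigma_k(Q)+\kappa\}.\qquad∎$$

### Step 2: Moments of $W$

Let $f=\det(\tau I+A^\top B)$. Consider vectors
$$x=F\alpha+\xi,\qquad y=F\alpha'+\eta, \tag{A.2}$$
where $\alpha,\alpha'$ are $\mathcal L_i$-measurable. Here $\xi=Zv$ with $v$ supported in $G_g$ and $\|v\|\le C$, while $\eta$ equals $\varepsilon$, or $Zv'$ with $\|v'\|\le C$. We call the pair *separated* if $\eta$ is independent of $(\xi,A,B,\omega)$.

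**Lemma A.3.**

*(i) The variables $\omega d(\kappa)$ and $\omega f$ have bounded moments, and $\mathbb E_i[\omega]\,d(\kappa)\ge c$.*

*(ii) If $\|\alpha\|,\|\alpha'\|\le C\sqrt p$, then $x^\top Wy/T$ has bounded moments. For a separated pair, so does $x^\top Wy/\sqrt T$.*

*(iii) $\mathbb E_i\operatorname{tr}(W^\top W)\ge cT$.*

*Proof.* (i) Apply Lemma A.2(ii) to the two proxies that define $\omega$. By (A.1), $\varrho$ has bounded moments. So do $\omega d(\kappa)$ and its reciprocal, and Jensen's inequality gives the lower bound. Lemma A.2(i) shows that $f/d(\kappa)$ has bounded moments.

(ii) By (3.1),
$$x^\top Wy=p\,\omega\det\Big\{\big(A,\ x/\sqrt p\big)^\top\big(B,\ y/\sqrt p\big)+\operatorname{diag}(\tau I_K,0)\Big\}.$$
Lemma A.2(i) with $r=K+1$ bounds this by $Cp\kappa\,\omega d(\kappa)\varrho^{K+1}$, and $p\kappa=\sqrt T$. For a separated pair, every entry of $\Xi_1^\top\Xi_2$ is an inner product of independent vectors. Hence $\varrho$ has bounded moments by (A.1).

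For a general pair, apply the same bound to $y/\sqrt T$. Only the last column of $\Xi_1^\top\Xi_2$ involves dependent vectors. By the Cauchy–Schwarz inequality, its entries have $L^q$-norms of order at most $\sqrt{T/p}\cdot p^{-1/2}=\kappa$.

(iii) On the kernel of $A^\top$, which has dimension at least $T-K$, the matrix $W$ acts as $\omega fI$. Since $\omega$ and $f$ are independent, it suffices by (i) to prove $\mathbb E_if^2\ge c\,d(\kappa)^2$.

Let $\bar a_k,\bar b_k$ be the means of $a_k,b_k$, and let $\Sigma_k,\Sigma_k'$ be their covariance matrices. By (M1) and (M4), every column of a weight matrix has norm at least $c/\sqrt p$. Hence $\Sigma_k,\Sigma_k'\succeq cI/p$. Define $\phi=\prod_k\phi_k$, where
$$\phi_k=1+\frac\kappa T(a_k-\bar a_k)^\top\Sigma_k^{-1}(\Sigma_k')^{-1}(b_k-\bar b_k).$$
Then $\mathbb E_i\phi_k=1$ and $\mathbb E_i\phi_k^2\le1+C\kappa^2p^2/T\le C$. For any fixed matrix $N$,
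$$\mathbb E_i[\phi_k\,a_k^\top Nb_k]=\bar a_k^\top N\bar b_k+(\kappa/T)\operatorname{tr}N.$$

Expand $f=\sum_{S\subseteq\{1,\dots,K\}}\tau^{K-|S|}\det(A_S^\top B_S)$, where the subscript selects columns. For $k\in S$, the determinant has the form $a_k^\top Nb_k$ with
$$\operatorname{tr}N=(T-|S|+1)\det(A_{S\setminus k}^\top B_{S\setminus k}).$$
Integrating against $\phi_k$ thus produces two terms. In one, $(a_k,b_k)$ is replaced by its mean. In the other, it is deleted, and a factor $\kappa(T-|S|+1)/T\ge\kappa/K$ appears.

After all $K$ integrations, each principal minor of $(FH_A)^\top FH_B$ has a coefficient that depends only on its size $r$. The contribution of $S=\{1,\dots,K\}$ shows that this coefficient is at least $(\kappa/K)^{K-r}$. By Lemma A.1(i),
$$\mathbb E_i[\phi f]\ge c\sum_r\kappa^{K-r}m_r(F^\top FH)\ge c\,d(\kappa).$$
As $\mathbb E_i\phi^2\le C$, the Cauchy–Schwarz inequality completes the proof. ∎

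### Step 3: The mean of $W$

**Lemma A.4.** *We have $\overline W:=\mathbb E_iW=\bar\omega M^{-1}$, where $\bar\omega=\mathbb E_i[\omega f]\asymp\Omega_i$. Moreover, if $\|\alpha\|,\|\alpha'\|\le C$ in (A.2), the following hold.*

*(i) For a separated pair, $|\mathbb E_i[x^\top Wy]|\le C\Omega_i\tau$.*

*(ii) For all $b\in\mathbb R^p$,*
$$\big|\mathbb E_i[x^\top WXb]-\mathbb E_i[\xi^\top\overline WZb_{G_g}]\big|\le C\Omega_iT\|b\|/\sqrt p.$$

*Proof.* Every minor of $I+\sum_kb_ka_k^\top/\tau$ is affine in each of the $2K$ vectors $a_k,b_k$. These vectors and $\omega$ are independent by (M3). Therefore
$$\overline W=\mathbb E_i[\omega]\,\tau^K\operatorname{adj}M,\qquad\bar\omega=\mathbb E_i[\omega]\,\tau^K\det M.$$
Lemmas A.1(i) and A.3(i) give $\bar\omega\asymp\Omega_i$.

(i) The vector $\xi$ is centred and independent of $W$, and $\eta$ is centred and independent of $(\xi,W)$. The mean is thus $\bar\omega\,\alpha^\top F^\top M^{-1}F\alpha'$, and Lemma A.1(ii) applies.

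(ii) Write $Xb=F\Gamma^\top b+\sum_\ell\eta_\ell$ with $\eta_\ell=Zb_{G_\ell}$. By independence, the difference in question equals
$$\alpha^\top F^\top\overline WF\Gamma^\top b+\sum_{\ell\ne g}\mathbb E_i[\alpha^\top F^\top W\eta_\ell].$$
The first term is at most $C\Omega_i\tau\sqrt p\,\|b\|$ in absolute value.

If group $\ell$ enters $\omega$, its term is $\tau^K\det(M)\,\alpha^\top F^\top M^{-1}\mathbb E_i[\omega\eta_\ell]$. By Lemmas A.1 and A.3(i), this is at most $C\Omega_i\sqrt{\tau T}\,\|b\|$ in absolute value.

If group $\ell$ supplies $a_k$ or $b_k$, with noise part $\zeta$, we first average over the other groups. This replaces $W$ by
$$\mathbb E_i[\omega]\,\tau^K\operatorname{adj}(M+z_1z_2^\top/\tau)=\overline W+\frac{\bar\omega}\tau\big\{(z_2^\top M^{-1}z_1)M^{-1}-M^{-1}z_1z_2^\top M^{-1}\big\},$$
where $(z_1,z_2)$ is $(\bar b_k,\zeta)$ or $(\zeta,\bar a_k)$. The matrix $\overline W$ contributes zero because $\eta_\ell$ is centred. The vectors $\Lambda F\alpha$, $\Lambda\bar a_k$ and $\Lambda\bar b_k$ have norm at most $C\sqrt\tau$. Lemma A.1(ii) therefore bounds the remaining contribution by
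$$C\bar\omega\,\mathbb E_i\big[\|\zeta\|\|\eta_\ell\|\big]\le C\Omega_iT\|b\|/\sqrt p.$$
Since $\tau\le T/p$, all three bounds have the required size. ∎

### Step 4: Analysis of $\widehat\tau$

From now on, expectations are unconditional. By (5.1) and (D),
$$s\log p=o(\sqrt n\,\Omega_*),\qquad s\log p=o(p). \tag{A.3}$$

The function $\widehat\Omega-\mathbb E\widehat\Omega$ is a polynomial of degree at most $K$ in $\tau/\kappa$. By Lemma A.3(i), it is $O_p(n^{-1/2})$ at $K+1$ fixed points, and hence uniformly on $[0,\kappa]$. Lemma A.4 gives $\mathbb E\widehat\Omega\asymp\Omega$. Moreover, $\Omega(t\tau)\ge t^K\Omega(\tau)$ for $t\le1$.

By (A.3), there are thus constants $c'\le1\le C'$ such that, w.h.p., $c'\Omega\le\widehat\Omega\le C'\Omega$ on $[\tau_*/C',\kappa]$. As $\Omega$ is increasing, this implies $\tau_*/C'\le\widehat\tau\le\tau_*/c'$.

We condition on the pilot sample and may then treat $\tau=\widehat\tau$ as a deterministic number with
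$$\Omega(\tau)\asymp\Omega_*,\qquad\tau\Omega(\tau)\le Ch^{-1}\sqrt{T/n}. \tag{A.4}$$

### Step 5: Analysis of $\widehat\beta$

We use the following fact. Suppose that at most $Cp^2$ variables $\chi_{ij}$ per unit are i.i.d. over $i$ and have bounded moments. Then, w.h.p.,
$$\max_j\Big|\frac1n\sum_i(\chi_{ij}-\mathbb E\chi_{ij})\Big|\le C\sqrt{\log p/n}. \tag{A.5}$$
Indeed, since $p\le n^{C_0}$, truncation at $n^{1/4}$ affects none of the variables w.h.p. and changes their means by $O(n^{-1/2})$. Bernstein's inequality and a union bound give (A.5), because $p\to\infty$.

For $j\in G_g$, the pair $(X_{(j)},e)$ is separated. Lemmas A.3(ii) and A.4(i), together with (A.4) and (A.5), show that $\beta$ is feasible w.h.p.

For $j\in G_g$ and all $k$, let $\widehat J_{jk}=\langle X_{(j)},X_{(k)}\rangle_g$. Let $J^0$ be block diagonal, with entries $\mathbb E[Z_{i(j)}^\top\overline W_{ig}Z_{i(k)}]/T$ for $j,k\in G_g$. By (M2), Lemma A.1(ii), Lemma A.4 and (A.5), we have w.h.p. $\widehat J=J^0+J^1+J^2$, where for all $b$,
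$$\begin{gathered}b^\top J^0b\ge c\Omega_*\|b\|^2,\qquad\|J^0\|\le C\Omega_*,\\ \|J^1b\|_\infty\le C\Omega_*\|b\|/\sqrt p,\qquad\|J^2\|_{\max}\le C\sqrt{\log p/n}.\end{gathered} \tag{A.6}$$

Put $\Delta=\beta-\widehat\beta$. Feasibility of $\beta$ gives $\|\widehat J\Delta\|_\infty\le2\lambda$ and $\|\widehat\beta\|_1\le\|\beta\|_1$. The latter implies $\|\Delta\|_1\le2\sqrt s\,\|\Delta\|$. Hence
$$4\lambda\sqrt s\,\|\Delta\|\ge\Delta^\top\widehat J\Delta\ge\Big(c\Omega_*-C\Omega_*\sqrt{s/p}-Cs\sqrt{\log p/n}\Big)\|\Delta\|^2.$$
By (A.3), the bracket is eventually at least $c\Omega_*/2$. Both bounds of the theorem follow. ∎

## Appendix B: Proof of Theorem 5.2

We continue to condition on the pilot sample and omit the group index $1$.

### Step 1: The nodewise estimator

By (M5), $\mathbb E_i(x^\top u_i)^2\le\mathbb E_i(x^\top Z_{i(1)})^2$ for every unit vector $x$. Hence $\|\iota-\theta\|\le C$ by (M2). For $g\ne1$, (M5) and (M3) give
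$$0=\mathbb E_i[x^\top u_i\cdot x^\top Z_i\theta_{G_g}]=-\mathbb E_i(x^\top Z_i\theta_{G_g})^2.$$
Thus $\theta$ is supported in $G_1$, and $V$ can play either role in (A.2). The pairs $(V,e)$ and $(X_{(j)},V)$, $j\in G_1\setminus\{1\}$, are separated.

Step 5 of Appendix A therefore also applies to $\delta=\theta-\widehat\theta$. We obtain, w.h.p.,
$$\|\delta\|+\|\Delta\|\le C\sqrt s\,\lambda/\Omega_*,\qquad\|\delta\|_1+\|\Delta\|_1\le Cs\lambda/\Omega_*=o(T^{-1/2}). \tag{B.1}$$

### Step 2: Decomposition of $\widehat b_1$

Let $\widehat D=\langle\widehat V,X_{(1)}\rangle$, and let $\Delta^-$ be $\Delta$ with its first entry set to zero. Then
$$\widehat D(\widehat b_1-\beta_1)=\langle V,e\rangle+\langle X\delta,e\rangle+\delta^\top\widehat J\Delta^-+\langle V,X\Delta^-\rangle.$$
By feasibility of $\beta$, (A.6) and (B.1), the second and third terms are $O_p(s\lambda^2/\Omega_*)$.

For the fourth term, note that $\mathbb E_i[u_i^\top\overline W_iZ_ib_{G_1}]=0$ whenever $b_1=0$. Lemma A.4(ii) and (A.5) thus yield, w.h.p.,
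$$|\langle V,X\Delta^-\rangle|\le\frac{C\Omega_*\|\Delta\|}{\sqrt p}+C\sqrt{\frac{\log p}n}\,\|\Delta\|_1\le\frac C{\sqrt{nT}}\Big(\sqrt{\frac{s\log p}p}+\frac{s\log p}{\sqrt n\,\Omega_*}\Big).$$
With $\psi_i=V_i^\top W_ie_i/\sqrt T$, it follows from (A.3) that
$$\sqrt{nT}\,\widehat D(\widehat b_1-\beta_1)=\frac1{\sqrt n}\sum_i\psi_i+o_p(1). \tag{B.2}$$

Next, $\widehat D=\langle V,X_{(1)}\rangle+\delta^\top\widehat J\iota$, and $\|\widehat J\|_{\max}\le C\Omega_*$ w.h.p. Lemma A.4(ii) and (B.1) give
$$\widehat D=\mathbb E[u_i^\top\overline W_iu_i]/T+o_p(\Omega_*). \tag{B.3}$$
The leading term is $\asymp\Omega_*$ by Lemma A.1(ii).

### Step 3: Limit distribution and standard error

The variables $\psi_i$ are i.i.d. with bounded moments. By Lemma A.4(i) and (A.4), $|\mathbb E\psi_i|\le C/(h\sqrt n)$. Integrating first over $\varepsilon_i$ and then over $u_i$, we obtain from Lemma A.3(iii) that
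$$\mathbb E\psi_i^2\ge c\,\mathbb E\|W_i^\top V_i\|^2/T\ge c\,\mathbb E\operatorname{tr}(W_i^\top W_i)/T\ge c.$$
Thus $n^{-1/2}\sum_i\psi_i=O_p(1)$. If $h\to\infty$, Lyapunov's theorem gives
$$(n\,\mathbb E\psi_1^2)^{-1/2}\sum_i\psi_i\stackrel d\longrightarrow N(0,1).$$

Let $\widehat\psi_i=\widehat V_i^\top W_i\widehat e_i/\sqrt T$ and expand $\widehat\psi_i-\psi_i$ in the coordinates of $\delta$ and $\Delta$. Apply Minkowski's inequality, and apply (A.5) to the squares of the variables in Lemma A.3(ii). This gives, w.h.p.,
$$\Big\{\frac1n\sum_i(\widehat\psi_i-\psi_i)^2\Big\}^{1/2}\le C\big(\|\delta\|_1+\sqrt T\|\Delta\|_1+\sqrt T\|\delta\|_1\|\Delta\|_1\big)=o(1).$$
Hence $nT\,\widehat D^2\,\widehat{\rm se}^2=\mathbb E\psi_1^2+o_p(1)$. Together with (B.2) and (B.3), this proves (a) and (b).

### Step 4: Comparison with the oracle

Consider one unit and put $R=(F^\top F)^{-1/2}$, which exists w.h.p. We have $\|R\|^2=o_p(p/T)$ and $\tau\le\kappa\le T/p$. The noise part of each proxy has norm $O_p(\sqrt{T/p})$.

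Therefore $AH_A^{-1}R$ and $BH_B^{-1}R$ both equal $FR+o_p(1)$, and
$$RH_A^{-\top}(\tau I+A^\top B)H_B^{-1}R=I+o_p(1).$$
It follows that $f/d(0)\to1$ and $\|W/(\omega f)-\Pi\|\to0$ in probability. The same argument applies to the matrix $Q$ whose singular values define $\omega$. It gives $\det(Q)/d(0)\to1$ and $\sigma_K(Q)/\kappa\to\infty$. Hence $\omega d(0)\to1$ and $\|W-\Pi\|=o_p(1)$.

Because $W$, $u$ and $\varepsilon$ are conditionally independent, both $u^\top(W-\Pi)\varepsilon/\sqrt T$ and $u^\top(W-\Pi)u/T$ tend to zero in probability. They have bounded moments, so they also tend to zero in $L^2$.

Lemma A.3(ii) permits $\|\alpha\|$ and $\|\alpha'\|$ of order $\sqrt p$. The terms of $\psi_i$ that involve $F_i\nu_i$ or $F_i\gamma_i$ are therefore $O(p^{-1/2})$ in $L^2$. Consequently,
$$\frac1{\sqrt n}\sum_i\big(\psi_i-u_i^\top\Pi_i\varepsilon_i/\sqrt T\big)$$
has mean $O(1/h)$ and variance $o(1)$. Moreover, $\widehat D=(nT)^{-1}\sum_iu_i^\top\Pi_iu_i+o_p(1)$ by (B.3), and this is bounded away from zero w.h.p. Part (c) now follows from (B.2). ∎

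## Appendix C: Proof of Theorem 5.3

Part (a) follows from Theorem 5.2(a) and (5.1). For (b), it suffices to find two models whose values of $\beta_1$ differ by at least $2c\,r_{n,T,p}$ and whose sample distributions are within $1/2$ in total variation. The first claim is then Le Cam's two-point bound. For the second, an interval with coverage $0.9$ contains both values with probability at least $0.3$ under either model.

### Step 1: Matching moments

Under a law $\pi_0$, let $\Phi,\nu,\mu$ be independent. Let $\Phi$ be uniform on the symmetric $K\times K$ matrices with $I\preceq\Phi\preceq2I$, and let $\nu$ and $\mu$ be uniform on the unit ball of $\mathbb R^K$. Define the $(K+2)\times(K+2)$ matrix
$$\Psi=(I_K,\nu,\mu)^\top\Phi\,(I_K,\nu,\mu).$$
Let $\Upsilon$ have ones in the positions $(K+1,K+2)$ and $(K+2,K+1)$, and zeros elsewhere.

**Lemma C.1.** *There are $\delta_0\in(0,1/2]$ and a law $\pi_1\ll\pi_0$, depending only on $K$, such that:*

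*(i) $\Phi$ has the same distribution under $\pi_0$ and $\pi_1$;*

*(ii) both laws are invariant under $(\nu,\mu)\mapsto(-\nu,-\mu)$;*

*(iii) $\mathbb E_{\pi_1}f(\Psi+\delta_0\Upsilon)=\mathbb E_{\pi_0}f(\Psi)$ for every polynomial $f$ of degree at most $K$ on symmetric matrices.*

*Proof.* We first show that such a polynomial is zero if $f(\Psi)=0$ almost surely under $\pi_0$. In that case, $f(N^\top N)=0$ for an open set of $K\times(K+2)$ matrices $N$, and hence for all of them. Thus $f(\sum_{k\le K}t_kv_kv_k^\top)=0$ for all vectors $v_k$ and all $t_k\ge0$. Consider the coefficient of $t_1\cdots t_r$. It shows that the symmetric $r$-linear form belonging to the degree-$r$ part of $f$ vanishes at $(v_1v_1^\top,\dots,v_rv_r^\top)$. The matrices $vv^\top$ span all symmetric matrices, so $f=0$.

Put
$$f^\circ=f(\Psi)-\mathbb E_{\pi_0}[f(\Psi)\mid\Phi],\qquad\ell_\delta(f)=\mathbb E_{\pi_0}[f(\Psi-\delta\Upsilon)-f(\Psi)].$$
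If $f^\circ=0$, then $f(\Psi)=f(\operatorname{diag}(\Phi,0,0))$. By the first paragraph, $f$ then depends only on the upper left block, so that $\ell_\delta(f)=0$.

Hence $\ell_\delta$ is a linear functional on the finite-dimensional space $\{f^\circ\}\subset L^2(\pi_0)$. Let $\rho_\delta$ be its representer in that space. Then
$$\mathbb E_{\pi_0}[\rho_\delta\mid\Phi]=0,\qquad\mathbb E_{\pi_0}[\rho_\delta f(\Psi)]=\ell_\delta(f),$$
and $\|\rho_\delta\|_\infty\to0$ as $\delta\to0$. For small $\delta_0$, the measure $(1+\rho_{\delta_0})\pi_0$ is a probability law satisfying (i) and (iii).

The sign change conjugates $\Psi$ by $\operatorname{diag}(I_K,-1,-1)$ and leaves both $\Upsilon$ and $\pi_0$ unchanged. Averaging the law with its image therefore preserves (i) and (iii) and gives (ii). ∎

### Step 2: The two models

In each group, select $K$ disjoint blocks of $m=\lfloor(\lfloor p/L\rfloor-1)/K\rfloor$ covariates, avoiding covariate $1$. The covariates in the $k$-th block have loading one on factor $k$ and zero on the other factors. The remaining covariates, except the first, have zero loadings.

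Let the weights form block averages, so that $H_{ig}=I$. Put $N=Lm\asymp p$. Let $Z_i$ have i.i.d. standard normal entries, and set $\theta=0$ and $\beta=\beta_1\iota$.

If $p>\sqrt n$, take $F_i=0$, standard normal errors and $\beta_1\in\{0,(nT)^{-1/2}\}$. The Kullback–Leibler divergence is $1/2$, and Pinsker's inequality gives the claim.

Now let $p\le\sqrt n$. Fix a small $\epsilon\in(0,1)$ and put $\varphi=\epsilon/(N\sqrt T)$. In model $a\in\{0,1\}$, let $\beta_1=a\delta_0\varphi$, and generate each unit as follows:

* draw $(\Phi,\nu,\mu)$ from $\pi_a$, and draw the rows of $F_i$ independently from $N(0,\varphi\Phi)$;
* give covariate $1$ the loading $\nu$, and set $\gamma_i=\mu-\beta_1\nu$;
* draw the errors $\varepsilon_{it}$ independently from $N(0,1-\beta_1^2)$.

Both models belong to $\mathcal P$.

For each $k$, add up the $N$ covariates in the $k$-th blocks and divide by $\sqrt N$. Let $x_t\in\mathbb R^{K+2}$ consist of these $K$ sums, followed by $X_{it,1}$ and $Y_{it}$. After an orthogonal transformation, the rest of the data is independent standard normal noise in both models. Given $(\Phi,\nu,\mu)$, the vectors $x_t$ are i.i.d. $N(0,I+z/\sqrt T)$, where
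$$z=\epsilon\,D(\Psi+a\delta_0\Upsilon)D,\qquad D=\operatorname{diag}(I_K,N^{-1/2},N^{-1/2}).$$

### Step 3: Distance between the models

Let $\mathscr R(z)$ be the likelihood ratio of $N(0,I+z/\sqrt T)^{\otimes T}$ with respect to $\mathbb Q=N(0,I)^{\otimes T}$. Put $E=z/\sqrt T$ and $G=T^{-1/2}\sum_t(x_tx_t^\top-I)$. Then
$$\log\mathscr R(z)=\frac T2\operatorname{tr}\big\{E(I+E)^{-1}-\log(I+E)\big\}+\frac12\operatorname{tr}\big\{z(I+E)^{-1}G\big\}.$$
This function is analytic on the complex symmetric matrices with $\|z\|_{\max}\le r_0$, for a small $r_0=r_0(K)$. On this set,
$$|\log\mathscr R(z)|\le\Theta:=Cr_0(1+\|G\|_{\max}).$$
Under $\mathbb Q$, the entries of $G$ are sub-exponential uniformly in $T$. Hence $\mathbb E_{\mathbb Q}e^{3\Theta}\le C$ if $r_0$ is small enough. By Cauchy's estimate, the coefficient of any monomial of degree $r$ in the Taylor series of $\mathscr R$ is at most $e^\Theta r_0^{-r}$ in modulus.

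A monomial in the entries of $z$ has the same mean in the two models in each of the following cases:

* its degree is at most $K$, by Lemma C.1(iii);
* it does not involve the indices $K+1$ and $K+2$, by Lemma C.1(i);
* it involves these indices exactly once in total, by Lemma C.1(ii).

Any other monomial has degree $r\ge K+1$ and modulus at most $(C\epsilon)^r/N$. Let $\mathscr R_0$ and $\mathscr R_1$ be the two mixture likelihood ratios. For small $\epsilon$, summing the series gives
$$|\mathscr R_1-\mathscr R_0|\le Ce^\Theta\epsilon^{K+1}/N,\qquad\mathscr R_0\ge e^{-\Theta}.$$
The $\chi^2$-divergence for one unit is therefore
$$\mathbb E_{\mathbb Q}\big[(\mathscr R_1-\mathscr R_0)^2/\mathscr R_0\big]\le C\epsilon^{2K+2}/N^2.$$

Take $\epsilon=c(N/\sqrt n)^{1/(K+1)}$ with a small constant $c$, which is admissible because $N\le\sqrt n$. The Kullback–Leibler divergence for $n$ units is then at most $1/2$, and so is the total variation distance. Finally, the two values of $\beta_1$ differ by
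$$\delta_0\varphi\asymp\frac1{\sqrt{nT}}\Big(\frac{\sqrt n}N\Big)^{K/(K+1)}\asymp r_{n,T,p}.\qquad∎$$

## Appendix D: Proof of Theorem 5.4

### Step 1: Properties of $W_{i0}$

Drop the indices, write $P=FH+\zeta$, and put $\varrho=1+2p\|\zeta\|^2/T$. This variable has bounded moments.

We have $W\preceq I$, $\|W^{1/2}P\|^2\le T/p$ and $F=(P-\zeta)H^{-1}$. In addition, $PP^\top\preceq CFF^\top+2\|\zeta\|^2I$. It follows that
$$\|W^{1/2}F\|^2\le C\varrho\,T/p,\qquad W\succeq\Pi/\varrho.$$

For a unit vector $b$, the variable $y=\|\Pi Zb\|^2/T$ has bounded moments and mean at least $c$. Thus $\mathbb E[y/\varrho]\ge(\mathbb Ey)^2/\mathbb E[y\varrho]\ge c$. Together with (A.5), this shows that, w.h.p., $|u|_0^2\ge c$ and
$$|Xb|_0^2\ge c\|b\|^2-C\big(1/p+\sqrt{\log p/n}\big)\|b\|_1^2\quad\text{for all }b. \tag{D.1}$$

Given $\mathcal L_i$, the pair $(u_i,\varepsilon_i)$ is independent of $(W_{i0},X_{i(-1)})$. Hence, w.h.p.,
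$$\max_{j\ge2}\big(|\langle X_{(j)},u\rangle_0|+|\langle X_{(j)},\varepsilon\rangle_0|\big)\le C\sqrt{\log p/(nT)},$$
with $C$ not depending on $C_\lambda$. A variance calculation shows that $\langle u,\varepsilon\rangle_0$ is $O_p((nT)^{-1/2})$. The same holds for the inner products of $u$ or $\varepsilon$ with $F\nu$ or $F\gamma$.

### Step 2: The upper bound

Write $\check V=u+R$ with $R=X\delta+F\nu$, where $\delta$ is $\theta$ minus its lasso estimate. Let $S$ be the support of $\theta$ and put $\rho=|F\nu|_0$, so that $\rho^2=O_p(1/p)$. Comparing the lasso criterion with its value at $\theta$ gives, w.h.p.,
$$|R|_0^2+\tfrac\lambda2\|\delta\|_1\le\rho^2+2\lambda\|\delta_S\|_1.$$

If $\lambda\|\delta_S\|_1\le\rho^2$, the right-hand side is at most $3\rho^2$. Otherwise $\|\delta\|_1\le6\sqrt s\,\|\delta\|$, and (D.1) gives $\|\delta\|\le C(|R|_0+\rho)$. In both cases,
$$|R|_0^2+\lambda\|\delta\|_1\le C(\rho^2+s\lambda^2).$$

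The same argument applies to the equation
$$Y=X\{\beta-\beta_1(\iota-\theta)\}+F(\gamma+\beta_1\nu)+\beta_1u+\varepsilon.$$
It gives $\check Y=\beta_1u+\varepsilon+R'$, with bounds of the same order. Using Step 1 for the cross terms, we obtain
$$\check b_1-\beta_1=\frac{\langle u+R,\ \varepsilon+R'-\beta_1R\rangle_0}{|u+R|_0^2}=O_p\big((nT)^{-1/2}+1/p+s\lambda^2\big).$$
Since $s\lambda^2=o((nT)^{-1/2})$, part (a) follows.

### Step 3: The lower bound

Use the block loadings of Appendix C, with weights that average the $N$ covariates loading on each factor. The two models with $F_i=0$ give the term $(nT)^{-1/2}$.

For the term $1/p$, let only the first factor $f$ be non-zero. Let all variables be Gaussian and i.i.d. over $(i,t)$, and put $\eta=1/(N+1)$. Denote by $\bar Z$ the noise in the $N$ block covariates that load on $f$, and by $\mathbf 1$ the vector of $N$ ones. Consider two models.

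* In the first, $\operatorname{Var}f=1$ and $\operatorname{Var}\bar Z=I+\mathbf 1\mathbf 1^\top/N$. Further, $X_{(1)}=f+u$ and $Y=f+\varepsilon$, with independent standard normal $u$ and $\varepsilon$. Here $\beta_1=0$.
* In the second, $\operatorname{Var}f=1+1/N$ and $\operatorname{Var}\bar Z=I$. Further, $X_{(1)}=(1-\eta)f+u$ and $Y=(1-\eta)f+v$, where $u$ and $v$ have variance $1+\eta$ and covariance $\eta$. This is model (2.1) with $\beta_1=1/(N+2)$ and $\varepsilon=v-\beta_1u$.

Both models belong to $\mathcal P'$. In both, the $N$ covariates have covariance matrix $I+(1+1/N)\mathbf 1\mathbf 1^\top$, and each of them has covariance $1$ with $X_{(1)}$ and with $Y$. In both, $X_{(1)}$ and $Y$ have variance $2$ and covariance $1$. The data thus have the same distribution, while the values of $\beta_1$ differ by $1/(N+2)\asymp1/p$. ∎

## Appendix E: Proof of Proposition 5.5

It suffices to show three properties w.h.p.: $\max_{i,g}\|w_{ig}\|^2\le C/p$, the singular values of all $H_{i1}$ lie in $[c,C]$, and $\max_{i,g}\|H_{ig}-H_{i1}\|=o(1)$.

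(a) Let $\Sigma=\Gamma\,\mathbb E[F_i^\top F_i/T]\,\Gamma^\top$. This matrix has rank $K$, and its non-zero eigenvalues are of order $p$. We have $\|\mathbb E\widehat\Sigma-\Sigma\|\le C$, and each entry of $\widehat\Sigma$ has variance at most $C/n$. Thus $\|\widehat\Sigma-\Sigma\|=o_p(p)$.

By the Davis–Kahan theorem, $\Gamma/\sqrt p=\widehat UR+o_p(1)$ with $R=\widehat U^\top\Gamma/\sqrt p$. Hence, w.h.p., $R$ and all $\widehat U_g$ have singular values in $[c,C]$. It follows that $\|w_{ig}\|^2\le C/p$ and $\Gamma^\top w_{ig}=R^\top+o_p(1)$.

Given these weights, $\sqrt p\,\|E_i^\top w_{ig}\|$ has bounded moments. Since $p\ge n^c$, a union bound gives $\max_{i,g}\|E_i^\top w_{ig}\|=o_p(1)$.

(b) The bound on $w_{ig}$ is immediate. The variable $\sqrt p\,\|H_{ig}-S_{ig}(F_i^\circ)^\top\|$ has bounded moments, so the same union bound gives the other two properties. ∎
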